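# A Note on the Slope of a Generalized Functional Linear Model under Arbitrary Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompted by Long's (2012) analysis of a colorectal neoplasia study, we ask what the data determine about the slope function when the measurement error is only assumed to be independent of the predictor and the response. For bounded predictors, the slope is identified whenever the response takes at least three values, apart from degenerate directions that are generically absent. The logistic model is the sole exception. For every predictor law and every integer $k\ge2$, there is a smooth error under which the logistic model holds exactly with the slope divided by $k$. For bounded predictors, the slopes that can be confused with the true slope $\beta_0$ form a totally disconnected set, modulo the same directions, and generically they are exactly $\beta_0,\beta_0/2,\beta_0/3,\dots$. Exact attenuation by factors arbitrarily close to one requires an infinitely divisible linear predictor. A consistent estimator is also given.

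**Keywords:** Generalized functional linear model; Identifiability; Infinite divisibility; Measurement errors

## 1. Introduction

Biomarkers are often recorded as curves, and the recorded curve can differ from the subject's true curve by more than pointwise noise. Long (2012) related colorectal adenoma to gene expression along colon crypts, using the average profile of several crypts from each subject. The sampling error in such an average is itself a curve, and it may be as smooth as the predictor.

In the generalized functional linear model (GFLM), the response has density

$$f(y\mid x)=\exp\{y\eta(x)-b(\eta(x))\} \tag{1}$$

with respect to a nondegenerate base measure, where

$$\eta(x)=\alpha_0+\int_0^1x(t)\beta_0(t)\,dt. \tag{2}$$

Any dispersion parameter is absorbed into $\eta$ and the base measure. For $n$ independent subjects one observes $y_i$ and

$$z_{ij}=x_i(t_j)+\epsilon_i(t_j),\qquad j=1,\dots,m. \tag{3}$$

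Long's method smooths each curve and then fits (1) to the result. This removes white noise but not a smooth error. Can the second step then fit perfectly with the wrong slope? If so, which wrong slopes are possible?

For linear regression with one predictor, Reiersøl (1950) showed that a nonnormal predictor identifies the slope. Ben-Moshe (2021) treated several predictors whose errors are mutually independent or jointly normal, and left open nonlinear models with several mismeasured predictors. Schennach and Hu (2013) covered nonlinear regression with one predictor and an independent additive disturbance, which excludes binary and count responses. Küchenhoff (1995) proved that simple logistic regression is identified when predictor and error are both normal, and Shklyar (2015) treated normal Berkson errors. In functional linear regression, Chakraborty and Panaretos (2017) allow banded error covariances when the predictor is analytic and of finite rank. For the GFLM, Cai, Xie and Ogden (2026) use a parametric error covariance or replicates. To our knowledge, no identification result for (1) allows an arbitrary error process.

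Section 2 sets up the problem and defines an estimator. Section 3 states the results, Section 4 gives exact examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Estimation

Let $\mathcal H=L_2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. As in Long (2012), $x$ lies in the periodic Sobolev space $W$ of order $q\ge1$, with $\|x\|_W^2=\|x\|^2+\|x^{(q)}\|^2$. We use the nested grids $t_j=j/m$, $m=2^l$.

The error $\epsilon$ is any process on the dyadic points that is independent of $(x,y)$. Its dependence structure is unrestricted, and it need not have moments. The following condition is in force except in Theorem 2.

**Condition 1.** The predictor is bounded: $x\in\mathcal B=\{f:\|f\|_W\le B\}$ almost surely, for some $B$.

We give $\mathcal B$ the uniform topology, in which it is compact. For a law $\mu$ on curves, define its Laplace transform and its exponential tilts by

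$$M_\mu(s)=\int e^{\langle x,s\rangle}\mu(dx),\qquad \mu^s(dx)=e^{\langle x,s\rangle}\mu(dx)/M_\mu(s).$$

From now on, $\mu$ is the law with density proportional to $e^{-b(\eta(x))}$ with respect to the law of $x$. By Bayes' formula, $x$ has law $\mu^{y\beta_0}$ given $y$. For a binary response, coded $0$ and $1$, $\mu$ is the law among controls, and this is the retrospective formulation of Prentice and Pyke (1979).

Call $\gamma\in\mathcal H$ a *rival* if there are a second GFLM with slope $\gamma$, and an error process for each model, such that the two laws of $(y,z_1,\dots,z_m)$ agree for every $m$. The second model may have any intercept, any base measure and any bounded predictor. Let $\mathcal R$ be the set of rivals. Whatever the actual error is, every slope compatible with the law of the data belongs to $\mathcal R$.

**Proposition 1.** *A slope $\gamma$ is a rival if and only if there is a law $\nu$ with bounded support in $W$ such that*

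$$\mu^{y\beta_0}*\nu^{y'\gamma}=\mu^{y'\beta_0}*\nu^{y\gamma} \tag{4}$$

*for all $y,y'$ in a set $\mathcal Y$ that contains the response with probability one.*

One trivial ambiguity must be set aside. If a Fourier score of $x$ is independent of the others and has slope coefficient zero, it can be moved into the error, after which that coefficient is arbitrary. Call $v\in\mathcal H$ *inert* if $\langle x,v\rangle$ and $\langle x,\beta_0\rangle$ are uncorrelated under every tilt $\mu^s$, $s\in\mathcal H$. Let $\Pi$ be the projection onto the orthogonal complement of the inert directions. If $x$ has support $\mathcal B$ and $\beta_0\neq0$, then $\Pi$ is the identity (Lemma 4).

To estimate $\beta_0$ we match characteristic functions, as Ben-Moshe (2021) does in the linear model. Let $z_i^{(l)}$ be the observations on the grid of size $2^l$. Let $\varphi_l(u;\nu)$ be the characteristic function of the values on that grid of a curve with law $\nu$. Put

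$$A_l(u,w)=\frac1n\sum_{i=1}^ne^{\mathrm iwy_i+\mathrm iu^Tz_i^{(l)}},\qquad C_l(u,w)=\frac1n\sum_{i=1}^ne^{\mathrm iwy_i}\varphi_l(u;\nu^{y_i\gamma}),$$

$$L_n(\nu,\gamma)=\sum_{1\le l\le\log_2m}2^{-l}\int\left|A_l(u,w)C_l(u,0)-A_l(u,0)C_l(u,w)\right|^2d\Phi_l(u,w),$$

where $\Phi_l$ is the standard normal law. The estimator is any measurable solution of

$$(\hat\nu,\hat\beta)=\arg\min\left\{L_n(\nu,\gamma)-\lambda\|\gamma\|^2\right\} \tag{5}$$

over laws $\nu$ on $\mathcal B$ and $\gamma\in\mathcal B$, with $\lambda>0$. The negative penalty selects the largest slope that fits, for a reason given by Theorem 3.

## 3. Operating Characteristics

We begin with responses that are not binary.

**Theorem 1.** *If the law of $y$ is not concentrated on two points, then $\Pi\gamma=\Pi\beta_0$ for every rival $\gamma$.*

This covers Poisson, negative binomial, gamma and normal responses, and binomial responses with at least two trials. Reiersøl's normal example shows that boundedness cannot simply be dropped.

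For a binary response the conclusion fails. Call $\theta\in(0,1]$ *attainable* if there is a random curve $e\in W$, independent of $(x,y)$, such that $(x+e,y)$ follows a logistic GFLM with slope exactly $\theta\beta_0$.

**Theorem 2.** *Let $y$ be binary and let $x$ have any law on $W$.*

*(a) Every factor $1/k$, $k\ge2$, is attainable. One may take $e=x^{(1)}+\dots+x^{(k-1)}$, with independent $x^{(j)}\sim\mu^{j\beta_0/k}$. This error is bounded if $x$ is, and it has every moment that $x$ has.*

*(b) If $E\langle x,\beta_0\rangle^2<\infty$ and the attainable factors accumulate at $1$, then $\langle x,\beta_0\rangle$ is infinitely divisible given $y$.*

*(c) If $x$ is infinitely divisible in $W$ given $y$, then every $\theta\in(0,1]$ is attainable.*

For a scalar predictor with finite variance, (b) and (c) form a characterization. They answer a logistic analogue of Frisch's question of when measurement error preserves linear regression (Fix, 1949). The normal case of (c) is classical (Armstrong, Whittemore and Howe, 1989). Part (a) shows that normality of the error cannot be omitted from Küchenhoff's theorem.

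For bounded predictors the ambiguity is very restricted. The sharpest statement uses the following condition.

**Condition 2.** (i) The support of $x$ is $\mathcal B$. (ii) The entire function $\sigma\mapsto M_\mu(\sigma\beta_0)$ has a simple zero $\zeta$ and no other zero on the segment $\zeta+[-1,1]$.

For example, (ii) holds if $\langle x,\beta_0\rangle$ is uniform among controls, since the zeros are then simple and purely imaginary.

**Theorem 3.** *Let $y$ be binary and let $\langle x,\beta_0\rangle$ be nondegenerate.*

*(a) The set $\Pi\mathcal R$ is totally disconnected. It is countable if $x$ lies in a finite-dimensional space.*

*(b) If $\theta\beta_0\in\mathcal R$, then $\theta$ is a positive rational number.*

*(c) Under Condition 2(i), every rival is a multiple of $\beta_0$. Under Condition 2,*

$$\mathcal R=\{\beta_0,\ \beta_0/2,\ \beta_0/3,\ \dots\}.$$

*(d) For each $\beta_0\ne0$, Condition 2 holds for a dense $G_\delta$ set of control laws on $\mathcal B$, in the weak topology.*

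Theorems 1 and 3 are proved together. Equation (4) gives a difference equation for Laplace transforms on the plane spanned by $\beta_0$ and $\gamma$. That equation carries each curve of zeros along an infinite lattice path. Boundedness forces two of the translates to coincide, so the curve is a line of rational slope. A third response value forces the relevant slopes to equal one.

**Corollary 1.** *Let $\beta_0\in\mathcal B$, $n\to\infty$, $m\to\infty$, $\lambda\to0$ and $n\lambda\to\infty$. For every error process, $\|\Pi(\hat\beta-\beta_0)\|=o_p(1)$ in the setting of Theorem 1, and $\|\hat\beta-\beta_0\|=o_p(1)$ for a binary response under Condition 2.*

## 4. Numerical Results

### 4.1. Exact Examples

Let $x$ be a constant curve equal to $0$ or $1$. Suppose it equals $1$ for one fifth of the controls and four fifths of the cases, so that the odds ratio is $16$. For $k=2$, the error in Theorem 2(a) is a fair coin. Table 1 shows that the contaminated predictor follows a logistic model exactly, with odds ratio $4$.

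**Table 1.** Exact laws of the contaminated predictor.

| $x+e$ | 0 | 1 | 2 |
|---|---|---|---|
| Controls | 0.4 | 0.5 | 0.1 |
| Cases | 0.1 | 0.5 | 0.4 |
| Ratio | 1/4 | 1 | 4 |

Every positive rational occurs in Theorem 3(b) for some model. Let $e_k$ and $e_l$ be independent errors from Theorem 2(a). Then $x+e_k+e_l$ is the predictor $x+e_k$, with slope $\beta_0/k$, observed with error $e_l$. It is also the predictor $x+e_l$, with slope $\beta_0/l$, observed with error $e_k$.

Countability can fail in infinite dimensions. Let $\phi_j$ be the Fourier basis, and let $x=\sum_j2^{-j}\xi_j\phi_j$, where the $\xi_j$ are independent fair coins among controls. Suppose that no Fourier coefficient of $\beta_0$ vanishes. Tilting one score at a time shows that $\Pi$ is the identity.

Take $e\sim\mu^{\beta_0/2}$, which has independent scores, and let $P_S$ project onto the coordinates in $S\subset\mathbb N$. Then $x+e$ is the predictor $x+P_Se$ observed with the independent error $e-P_Se$. By Theorem 2(a), applied to the coordinates in $S$, this predictor has slope $\beta_0-P_S\beta_0/2$. A single law of the data is therefore compatible with a Cantor set of slopes.

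### 4.2. Implications for the Colorectal Neoplasia Study

We have not reanalyzed the data, but the theorems bear on their interpretation. Suppose the error is the curve $e$ of Theorem 2(a) plus white noise. Centering $e$ changes only the intercept. The observations then have exactly the law of a white noise model with slope $\beta_0/k$, so a good logistic fit does not show that averaging over crypts has removed the error.

Under Condition 2(i), however, all rivals are positive multiples of $\beta_0$. The sign pattern and the location of the peak, which are the features Long interprets, are then identified under any error, although the two-step estimate need not recover them. An outcome with three levels that follows (1) would identify the scale as well.

## 5. Conclusions

For bounded predictors, identification under arbitrary measurement error depends on whether the response takes two values or more than two. In the binary case, the generic ambiguity is division of the slope by an integer. We have proved only pointwise consistency of (5). Rates, efficient computation and a classification of rivals for unbounded predictors are not addressed.

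## Appendix

Write $\beta=\beta_0$, $M=M_\mu$ and $N=M_\nu$.

### Proof of Proposition 1

Let $\gamma$ be a rival, and let $\nu$ play the role of $\mu$ in the second model. Let $\chi_l,\tilde\chi_l$ be the characteristic functions of the errors on grid $l$. For $y$ in a set of probability one and for all $l$,

$$\varphi_l(u;\mu^{y\beta})\chi_l(u)=\varphi_l(u;\nu^{y\gamma})\tilde\chi_l(u). \tag{A.1}$$

Near $u=0$ the error factors do not vanish, and cross-multiplying (A.1) for $y$ and $y'$ eliminates them. The two sides of (4) thus have grid characteristic functions that agree near zero. These functions are entire and the curves are continuous, so (4) follows.

Conversely, assume (4). Keep the law of $y$ and draw $\tilde x$ from $\nu^{y\gamma}$ given $y$. By Bayes' formula this is a GFLM with slope $\gamma$ and base measure $P(dy)/N(y\gamma)$. Fix $y'\in\mathcal Y$, and give $x$ and $\tilde x$ errors with laws $\nu^{y'\gamma}$ and $\mu^{y'\beta}$ respectively. ∎

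### Proofs of Theorems 1 and 3

Let $\gamma$ be a rival. Choose $y_0<y_1$ in $\mathcal Y$, and in the setting of Theorem 1 choose three points $y_0<y_1<y_2$. Replace $\mu,\nu$ by $\mu^{y_0\beta},\nu^{y_0\gamma}$, and then multiply $\beta,\gamma$ by $y_1-y_0$. This preserves the inert directions, and it changes nothing for a binary response.

For a fixed real $s\in\mathcal H$, define entire functions on $\mathbb C^2$ by

$$f(\sigma,\tau)=M(s+\sigma\beta+\tau\gamma),\qquad g(\sigma,\tau)=N(s+\sigma\beta+\tau\gamma).$$

Both are positive on $\mathbb R^2$. Taking Laplace transforms in (4) gives

$$f(\sigma+\kappa,\tau)\,g(\sigma,\tau)=c_\kappa\, f(\sigma,\tau)\,g(\sigma,\tau+\kappa), \tag{A.2}$$

where $c_\kappa>0$ does not depend on $s$. This holds for $\kappa=1$, and in the setting of Theorem 1 also for some $\kappa>1$.

For $v\in\mathcal H$, put

$$\psi_{s,v}(\sigma)=\frac{\int\langle x,v\rangle e^{\langle x,s+\sigma\beta\rangle}\mu(dx)}{M(s+\sigma\beta)}.$$

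Let $\Lambda_{s,\zeta}(v)$ be its residue at a zero $\zeta$ of the denominator. As a contour integral, this is continuous and linear in $v$. For real $\sigma$, $\psi_{s,v}(\sigma)$ is the mean of $\langle x,v\rangle$ under $\mu^{s+\sigma\beta}$, and its derivative is the covariance with $\langle x,\beta\rangle$. Hence $v$ is inert exactly when every $\psi_{s,v}$ is constant. In particular, $\Lambda_{s,\zeta}(v)=\Lambda_{s,\zeta}(\Pi v)$.

We use four lemmas, which are proved at the end of the Appendix.

**Lemma 1.** *Each irreducible component of $\{f=0\}$ is either a line $\sigma+r\tau=\zeta$ with $r$ a positive rational, or a line on which $\tau$ is a nonzero constant.*

**Lemma 2.** *Let the line $\sigma+r\tau=\zeta$ be a component of $\{f=0\}$.*

*(a) If (A.2) also holds for some $\kappa>1$, then $r=1$.*

*(b) If $\zeta$ is a simple zero of $f(\cdot,0)$ and its only zero on $\zeta+[-1,1]$, then $1/r$ is an integer.*

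**Lemma 3.** *If $\psi_{s,v}$ has no poles, then it is constant.*

**Lemma 4.** *Assume Condition 2(i) and $\beta\ne0$. If $\rho(s)=\log M(s+\beta)-\log M(s)$ is everywhere nondecreasing in the direction $v$, then $v$ is a nonnegative multiple of $\beta$. In particular, no nonzero direction is inert.*

Let $f(\zeta,0)=0$. By Lemma 1, near $(\zeta,0)$ the function $f$ is a nonvanishing analytic function times a finite product $\prod_j(\sigma-\zeta+r_j\tau)^{k_j}$. On $\tau=0$ we have $\psi_{s,\gamma}=\partial_\tau f/f$ and $\psi_{s,\beta}=\partial_\sigma f/f$. Both therefore have only simple poles, and

$$\Lambda_{s,\zeta}(\gamma)=\sum_jk_jr_j\in\mathbb Q,\qquad \Lambda_{s,\zeta}(\beta)=\sum_jk_j. \tag{A.3}$$

*Theorem 1.* By Lemma 2(a), every $r_j$ equals one. Thus $\psi_{s,\gamma-\beta}$ has no poles, for any $s$. By Lemma 3, $\gamma-\beta$ is inert.

*Theorem 3(a).* If two rivals give the same value to every $\Lambda_{s,\zeta}$, their simple poles cancel, and their difference is inert by Lemma 3. So the continuous maps $\Lambda_{s,\zeta}$ separate the points of $\Pi\mathcal R$. By (A.3) they take rational values there, and hence every connected subset has at most one point.

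If $x$ lies in a finite-dimensional space, then $\Pi$ has finite rank. Finitely many of the maps, say $J$, then have the same common kernel as the whole family. They map $\Pi\mathcal R$ injectively into $\mathbb Q^J$.

*Theorem 3(b).* Take $s=0$ and $\gamma=\theta\beta$, so that $f(\sigma,\tau)=M((\sigma+\theta\tau)\beta)$. The function $M(\sigma\beta)$ has a zero $\zeta$, since otherwise Hadamard's theorem would make it an exponential and $\langle x,\beta\rangle$ degenerate. Apply Lemma 1 to the line $\sigma+\theta\tau=\zeta$.

*Theorem 3(c).* By (A.2), $\rho(s)=\log c_1+\log N(s+\gamma)-\log N(s)$. Since $\log N$ is convex, $\rho$ is nondecreasing in the direction $\gamma$. Lemma 4 gives $\gamma=\theta\beta$. Under Condition 2(ii), Lemma 2(b) with $s=0$ gives $\theta=1/k$. Conversely, each $\beta/k$ is a rival by Theorem 2(a).

*Theorem 3(d).* The laws on $\mathcal B$ form a compact metrizable space. Those charging a given nonempty open set form an open dense subset, so Condition 2(i) defines a dense $G_\delta$. Weak convergence implies locally uniform convergence of $M(\sigma\beta)$, so Condition 2(ii) defines an open set by Hurwitz's theorem. It remains to show that this set is dense.

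Let $a=\max_{\mathcal B}\langle x,\beta\rangle>0$. Finitely supported laws whose largest value $a_0$ of $\langle x,\beta\rangle$ is less than $a$ are dense. Take one, and let $c$ be its mass at level $a_0$. Add mass $ce^{-t(a-a_0)}$ at a point of level $a$. The resulting transform $M_t$ satisfies

$$e^{-(\sigma+t)a_0}M_t((\sigma+t)\beta)\longrightarrow c\{1+e^{(a-a_0)\sigma}\}\qquad(t\to\infty)$$

locally uniformly. The zeros of the limit are simple and lie on distinct horizontal lines. By Hurwitz's theorem, the normalized law satisfies Condition 2(ii) for large $t$, and it converges to the original law. ∎

### Proof of Theorem 2

A binary model is logistic with slope $\gamma$ exactly when the case law is the tilt of the control law by $\gamma$. For $0\le t\le1$, the density of $\mu^{t\beta}$ with respect to the law of $x$ is proportional to $e^{t\eta}/(1+e^\eta)\le1$. These densities are uniformly bounded, which gives the claims about boundedness and moments.

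*(a)* Among controls and among cases, $x+e$ has the respective laws

$$\mu*\mu^{\beta/k}*\dots*\mu^{(k-1)\beta/k}\qquad\text{and}\qquad\mu^{\beta/k}*\mu^{2\beta/k}*\dots*\mu^{\beta}.$$

Tilting commutes with convolution, so the second law is the tilt of the first by $\beta/k$.

*(c)* Write $u=\langle x,\beta\rangle$, and let $\mu$ have Gaussian covariance form $\Gamma$ and Lévy measure $\pi$. We apply Sato (1999, Theorem 25.17) to two-dimensional projections. The tilt by $\beta$ exists exactly when $\int_{\|x\|_W>1}e^u\,d\pi<\infty$. It is again infinitely divisible, and tilting multiplies the characteristic function by

$$\exp\Big\{\mathrm i\,\Gamma(\beta,s)+\int(e^{\mathrm i\langle x,s\rangle}-1)(e^u-1)\,\pi(dx)\Big\}. \tag{A.4}$$

Put $h(u)=(e^u-1)/(e^{\theta u}-1)$, with $h(0)=1/\theta$. Then $h\ge1$ and $h(u)(1+e^{\theta u})\le C(1+e^u)$. Hence there is an infinitely divisible $e$ with Gaussian covariance $(1/\theta-1)\Gamma$ and Lévy measure $(h-1)\pi$.

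Among controls, $x+e$ has characteristics $\Gamma/\theta$ and $h\pi$, and its tilt by $\theta\beta$ exists. The factor (A.4) is unchanged when $(\Gamma,\pi,\beta)$ is replaced by $(\Gamma/\theta,h\pi,\theta\beta)$. This tilt is therefore the case law of $x+e$.

*(b)* Let $\theta<1$ be attainable and put $w=\langle e,\beta\rangle$. Then $Ee^{\theta w}<\infty$, and we shift $w$ so that $Ee^{\theta w}=1$. Let $\chi$ be its characteristic function. Let $\phi_t$ and $a_t$ be the characteristic function and the mean of $u$ under $\mu^{t\beta}$. Attainability gives $\phi_1(\omega)\chi(\omega)=\phi_\theta(\omega)Ee^{(\theta+\mathrm i\omega)w}$, that is,

$$(\phi_1-\phi_\theta)\chi=\phi_\theta D,\qquad D(\omega)=E\{(e^{\mathrm i\omega w}-1)(e^{\theta w}-1)\}. \tag{A.5}$$

Thus $D(\omega)=\mathrm i(a_1-a_\theta)\omega+o(\omega)$ as $\omega\to0$. By Fubini's theorem,

$$\frac2{\delta^2}\int_0^\delta\operatorname{Im}D(\omega)\,d\omega=E\Big\{\frac{2(1-\cos\delta w)}{\delta^2w^2}\,w(e^{\theta w}-1)\Big\}.$$

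The integrand on the right is nonnegative. Letting $\delta\to0$, Fatou's lemma gives

$$E\{w(e^{\theta w}-1)\}\le a_1-a_\theta\le C(1-\theta),$$

where the last step holds because $da_t/dt$ is the variance of $u$ under $\mu^{t\beta}$, which is bounded.

Now let $\theta\uparrow1$ through attainable values. Then $w\to0$ in probability, so $\chi\to1$. The positive measures $(1-\theta)^{-1}w(e^{\theta w}-1)P(dw)$ have bounded mass, and a subsequence converges vaguely to a finite measure $K$. The function $(e^{\mathrm i\omega w}-1)/w$ is continuous in $w$ and vanishes at infinity. Dividing (A.5) by $1-\theta$ and passing to the limit yields

$$-\mathrm i\phi_1'(\omega)-a_1\phi_1(\omega)=\phi_1(\omega)\int\frac{e^{\mathrm i\omega w}-1}{w}K(dw).$$

Hence

$$\phi_1(\omega)=\exp\Big\{\mathrm ia_1\omega+\int\frac{e^{\mathrm i\omega w}-1-\mathrm i\omega w}{w^2}K(dw)\Big\}.$$

This is Kolmogorov's representation of an infinitely divisible law. The control law of $u$ is a tilt of this law, so it is infinitely divisible too. ∎

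### Proof of Corollary 1

The parameter space is compact, and $\varphi_l(u;\nu^{y\gamma})$ is bounded by one and continuous in $(\nu,\gamma)$. Define $L$ as $L_n$ with averages replaced by expectations and with all $l$ included. The uniform law of large numbers for each $(l,u,w)$, followed by dominated convergence, gives $\sup|L_n-L|=o_p(1)$. The limit $L$ is continuous.

At $(\mu,\beta)$ we have $EA_l(u,w)=\chi_l(u)EC_l(u,w)$. The population integrand therefore vanishes, and $EL_n(\mu,\beta)=O(1/n)$.

Conversely, suppose $L(\nu,\gamma)=0$. Its integrands vanish identically by continuity. Cancel $\chi_l(u)$ near $u=0$ and use uniqueness of the Fourier transform in $w$. This gives, for almost every $y$ and all small $u$,

$$\varphi_l(u;\mu^{y\beta})\,E\varphi_l(u;\nu^{y\gamma})=\varphi_l(u;\nu^{y\gamma})\,E\varphi_l(u;\mu^{y\beta}).$$

This has the form (A.1), so the proof of Proposition 1 shows that $\gamma\in\mathcal R$.

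Comparing (5) at the minimizer and at $(\mu,\beta)$ gives

$$L_n(\hat\nu,\hat\beta)\le L_n(\mu,\beta)+\lambda B^2,\qquad \|\hat\beta\|^2\ge\|\beta\|^2-L_n(\mu,\beta)/\lambda.$$

By compactness, the distance from $\hat\beta$ to $\{\gamma\in\mathcal R:\|\gamma\|\ge\|\beta\|\}$ is $o_p(1)$. Theorems 1 and 3(c) complete the proof. ∎

### Proofs of Lemmas 1–4

We use three classical facts.

**(F1)** Let $G\not\equiv0$ be the Laplace transform of a compactly supported complex measure on $\mathbb R$. Its zeros $\zeta_j$, counted with multiplicity, satisfy

$$\#\{j:|\zeta_j|\le R\}\le C(1+R),\qquad\sum_j\frac{|\operatorname{Re}\zeta_j|}{1+|\zeta_j|^2}<\infty.$$

These are Jensen's bound and the Blaschke condition in the two half-planes (Levin, 1996). In particular, every horizontal half-line contains arbitrarily long intervals free of zeros.

**(F2)** Suppose an entire function $\psi\not\equiv0$ is a ratio of bounded analytic functions in each of the half-planes $\operatorname{Re}\sigma>0$ and $\operatorname{Re}\sigma<0$. By Krein's theorem, it has exponential type $\max_\pm\limsup_{t\to\infty}t^{-1}\log|\psi(\pm t)|$ (Rosenblum and Rovnyak, 1994, Chapter 6). An entire function of exponential type zero that is bounded on a line is constant (Levin, 1996).

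**(F3)** The zero set of a nonzero entire function of exponential type on $\mathbb C^2$ has area $O(R^3)$ in the ball of radius $R$, by Jensen's formula (Lelong and Gruman, 1986). A closed analytic curve in $\mathbb C^2$ whose area in that ball is $O(R^2)$ is algebraic (Stoll, 1964).

#### Proof of Lemma 1

Let $Y$ be a component of $\{f=0\}$, and put

$$F(\sigma,\tau)=f(\sigma,\tau)g(\sigma,\tau+1)=c_1^{-1}f(\sigma+1,\tau)g(\sigma,\tau).$$

If $F$ vanishes on an irreducible curve $Y'$, then one factor of the second expression does. By the first expression, $F$ then vanishes on $Y'+(1,0)$ or on $Y'+(0,-1)$. Starting from $Y$, we obtain points $p_0=0,p_1,p_2,\dots$, with steps $(1,0)$ or $(0,-1)$, such that $F$ vanishes on every $Y+p_j$.

*Step 1: two of these translates coincide.* Suppose they are all distinct, and let $R$ be a large integer. The first $R$ translates of the part of $Y$ in the ball of radius $R$ lie in the ball of radius $2R$, and their overlaps have area zero. By (F3), that part of $Y$ has area $O(R^2)$. Hence $Y=\{P=0\}$ for an irreducible polynomial $P$, of degree $d\ge1$ say.

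Let $P_d$ be the top homogeneous part of $P$, and let $\ell$ be a complex linear factor of $P_d$. Choose a basis $\xi_1,\xi_2$ of $\mathbb R^2$ with $P_d(\xi_h)\ne0$ for $h=1,2$. Fact (F1) applies to $G_h(\zeta)=F(\zeta\xi_h)$, since $F(0)>0$. The squarefree polynomial $\prod_{j<R}P(\cdot-p_j)$ divides $F$, so $\prod_{j<R}P(\zeta\xi_h-p_j)$ divides $G_h$.

As polynomials in $\omega$,

$$R^{-d}P(R\omega\xi_h-p_j)=P_d(\omega\xi_h-p_j/R)+O(1/R)$$

coefficientwise, uniformly in $j<R$. The coefficients are bounded, and the leading coefficient is the constant $P_d(\xi_h)$. By uniform continuity of roots, $P(\zeta\xi_h-p_j)$ has a root

$$\zeta_{hj}=\ell(p_j)/\ell(\xi_h)+o(R),$$

uniformly in $j<R$. For each $h$, these $R$ numbers are $O(R)$, and they occur among the zeros of $G_h$ counted with multiplicity.

By the counting bound in (F1), at least half of the $\zeta_{1j}$ have modulus at least $cR$, for some $c>0$. By the summability in (F1) and dominated convergence, $\sum_{j<R}|\operatorname{Re}\zeta_{hj}|=o(R^2)$. Therefore, for some $c'>0$,

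$$\sum_{j<R}|\ell(p_j)|\ge c'R^2,\qquad\sum_{j<R}\sum_{h=1}^2\Big|\operatorname{Re}\frac{\ell(p_j)}{\ell(\xi_h)}\Big|=o(R^2).$$

But $w\mapsto\sum_h|\operatorname{Re}\{w/\ell(\xi_h)\}|$ is a norm on the real vector space $\ell(\mathbb R^2)\subset\mathbb C$. Indeed, it vanishes only if $w$ is orthogonal to $\ell(\xi_1)$ and $\ell(\xi_2)$, which span that space. It is thus equivalent to $|w|$, and the two estimates contradict each other.

*Step 2: $Y$ is a line.* By Step 1, $Y+(l,-k)=Y$ for nonnegative integers $l,k$, not both zero. Take $p\in Y$ lying on no other component. The function $\zeta\mapsto f(p+\zeta(l,-k))$ vanishes at all integers, so it vanishes identically by (F1). Hence $Y$ is a line on which $k\sigma+l\tau$ is constant.

If $k=0$, then $\tau$ is constant on $Y$, and the constant is nonzero because $f(0,0)>0$. If $l=0$, then $Y=\{\sigma=\zeta\}$. Along any such line, $g(\sigma,\tau)$ and $g(\sigma,\tau+1)$ vanish to the same order. By (A.2), $f$ then vanishes on $\sigma=\zeta+j$ for every $j\ge0$, contradicting (F1) for $f(\cdot,0)$. In the remaining case, $r=l/k$ is a positive rational. ∎

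#### Proof of Lemma 2

For real $t$, let $k_f(t)$ and $k_g(t)$ be the orders of vanishing of $f$ and $g$ along the line $\sigma+r\tau=\zeta+t$. Then $k_f(0)>0$, and (A.2) gives

$$k_f(t+\kappa)-k_f(t)=k_g(t+r\kappa)-k_g(t). \tag{A.6}$$

Apply (F1) to $(fg)(\cdot,0)$. The support of $k_f+k_g$ is locally finite, and on each side of zero it has a gap longer than $\kappa\max(1,r)$, for the largest $\kappa$ in use. Set both functions to zero beyond these two gaps. The arguments in one instance of (A.6) cannot lie on both sides of a gap, so (A.6) remains true. We may thus assume that both supports are finite.

*(a)* For $w>0$, multiply (A.6) by $e^{-wt}$ and sum over $t$:

$$(e^{\kappa w}-1)\sum_tk_f(t)e^{-wt}=(e^{r\kappa w}-1)\sum_tk_g(t)e^{-wt}.$$

Both sides are positive. Dividing the identity for $\kappa>1$ by the one for $\kappa=1$ gives

$$\frac{e^{\kappa w}-1}{e^w-1}=\frac{e^{r\kappa w}-1}{e^{rw}-1}.$$

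Comparing growth as $w\to\infty$ yields $\kappa-1=r(\kappa-1)$, so $r=1$.

*(b)* Take $\kappa=1$ and sum (A.6) over $t\le w$. For every real $w$,

$$\sum_tk_f(t)1_{[t-1,t)}(w)=\sum_tk_g(t)1_{[t-r,t)}(w).$$

By hypothesis, $k_f(0)=1$ and $k_f$ vanishes elsewhere on $[-1,1]$. The left side therefore equals one on $[-1,0)$ and zero immediately on either side of it. So $[-1,0)$ is a disjoint union of intervals of length $r$, and $1/r$ is an integer. ∎

#### Proof of Lemma 3

The numerator and the denominator of $\psi_{s,v}$ are $O(e^{C|\operatorname{Re}\sigma|})$. Multiplying both by $e^{\mp C\sigma}$ shows that (F2) applies, unless $\psi_{s,v}\equiv0$. On the real axis, $|\psi_{s,v}|\le B\|v\|$. Hence $\psi_{s,v}$ has type zero and is constant. ∎

#### Proof of Lemma 4

Define $T:\mathcal H\to W$ by $\langle x,s\rangle=\langle x,Ts\rangle_W$ for $x\in W$. This map is injective because $W$ is dense in $\mathcal H$. For $s\ne0$, the unique maximizer of $\langle x,s\rangle$ on $\mathcal B$ is $BTs/\|Ts\|_W$. Since $\mathcal B$ is compact and is the support of $\mu$, the laws $\mu^{ts}$ converge weakly to the point mass there as $t\to\infty$. Thus

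$$\rho(ts)=\log\int e^{\langle x,\beta\rangle}\mu^{ts}(dx)\longrightarrow B\,\frac{\langle Ts,T\beta\rangle_W}{\|Ts\|_W}.$$

Let $\delta>0$ and suppose $s=\beta+\delta v\ne0$. By hypothesis $\rho(ts)\ge\rho(t\beta)$, so $\langle Ts,T\beta\rangle_W\ge\|Ts\|_W\|T\beta\|_W$. By the equality case of the Cauchy–Schwarz inequality, $s$ is a positive multiple of $\beta$. As this holds for every such $\delta$, $v$ is a nonnegative multiple of $\beta$.

Finally, the derivative of $\rho$ at $s$ in the direction $v$ is $\psi_{s,v}(1)-\psi_{s,v}(0)$. If $v$ is inert, this vanishes, so the conclusion applies to both $v$ and $-v$. Hence $v=0$. ∎
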